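\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{Stability Concepts for Random Matchings:\\ A Short Proof of the Aziz--Klaus Taxonomy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Aziz and Klaus ordered five stability concepts for one-to-one random matchings by strength, allowing ties, unacceptable partners, and sides of different sizes. They also introduced a transformation to balanced instances in which everybody is acceptable. For non-wasteful matchings, the four strongest concepts are invariant under it. We give a short proof of these results. Their case analyses are replaced by one lemma, which shows that for an individually rational matching the transformation preserves a single number, the largest load of a blocking pair. The only result used without proof is the Birkhoff--von Neumann theorem.\smallskip

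\noindent\textit{JEL} Classification Numbers: C70 and C78.
\end{abstract}

\section{Introduction}

When objects are assigned to agents by lottery, stability can be required of the probabilities, of every lottery that implements them, or of just one such lottery. \citet{AK} compare these requirements and two linear relaxations. Their main result, displayed in their Figure~4, has two parts.\footnote{All numbering and comparisons refer to the 2017 arXiv version.} First, ex-ante, robust ex-post, ex-post, fractional, and claimwise stability form a strict hierarchy when ties are allowed. Second, for non-wasteful matchings, the first four concepts are unaffected by a transformation that removes unacceptability and balances the two sides. For the fifth concept only one direction holds, and it also needs individual rationality.

\paragraph{The transformation:} Most of the original proof concerns the second part. Deterministic matchings are handled by tables with six cases in one direction and sixteen in the other. The tables are then adapted to ex-ante stability, and fractional stability receives a separate case analysis. We know of no other proof of this part.

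\paragraph{Fractional and ex-post stability:} Without ties these two concepts coincide \citep{VV,Rothblum}, a fact that Aziz and Klaus quote. \citet{TS} prove it by an interval construction, starting from a tightness property that \citet{RRV} derive by linear programming duality. \citet{KPT} argue through extreme points, and \citet{HG} use Hall's theorem for an extension to strong stability. With ties the concepts differ, and testing ex-post stability is NP-complete \citep{ABCP}.

\paragraph{Overview of the proof:} We attach a \emph{load} to each pair and let $\beta$ be the largest load of a blocking pair. For individually rational, non-wasteful matchings, ex-ante stability means $\beta=0$ and fractional stability means $\beta\le1$. The transformation glues an instance to its mirror image. Under individual rationality no pair between the two halves can block, and mirroring does not increase loads. So $\beta$ is preserved. This one observation (Lemma~\ref{lem:mirror}) replaces all the case analyses above. Since it allows different matchings in the two halves, it also handles decompositions, including some that the original argument passes over (Remark~\ref{rem:terms}).

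The concepts, the transformation, and the theorems are due to Aziz and Klaus, as are the short arguments for the four implications of the hierarchy. Our contribution is Lemma~\ref{lem:mirror} and its use, together with a single family of instances that supplies all counterexamples. We also prove the result for strict rankings. There we follow \citet{TS}, with the duality step of \citet{RRV} written out as an elementary identity, and we claim no new idea.

\paragraph{Organization.} Section~\ref{sec:model} sets up the general model and proves the hierarchy (Theorem~\ref{thm:hierarchy}). Section~\ref{sec:transform} treats the transformation (Theorem~\ref{thm:transform}). Figure~\ref{fig} collects the results.

\section{The model}\label{sec:model}

An \textbf{\emph{instance}} $I$ has disjoint finite sets $N$ of \textbf{\emph{agents}} and $O$ of \textbf{\emph{objects}}. Each \textbf{\emph{participant}} $v\in N\cup O$ has a weak order $\succsim_v$ over the opposite side and the option $\emptyset$ of staying unmatched, with nothing tied to $\emptyset$. We call $w$ \textbf{\emph{acceptable}} to $v$ if $w\succ_v\emptyset$. An agent--object pair is acceptable if each member is acceptable to the other. The instance is \textbf{\emph{strict}} if there are no ties, and \textbf{\emph{complete}} if $|N|=|O|$ and all pairs are acceptable.

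A \textbf{\emph{random matching}} is a nonnegative $N\times O$ matrix $p$ with row and column sums at most $1$. We write $p(o,i)=p(i,o)$. It is \textbf{\emph{deterministic}} if all entries are $0$ or $1$. A \textbf{\emph{decomposition}} is a convex combination $p=\sum_k\lambda_kq_k$ of deterministic \textbf{\emph{terms}} $q_k$ with all $\lambda_k>0$.

For $v$ and $w$ on opposite sides, define the \textbf{\emph{slack}} of $v$ and the \textbf{\emph{demand}} of $v$ for $w$ by
\begin{equation}\label{eq:demand}
r_p(v)=1-\sum_x p(v,x),\qquad
\delta_p(v,w)=1-\sum_{x\succsim_v w}p(v,x)=r_p(v)+\sum_{x\prec_v w}p(v,x).
\end{equation}
Here $x$ runs over the side opposite to $v$. Entries, slacks, and demands are nonnegative and affine in $p$. Hence,
\begin{equation}\label{eq:zero}
\text{an entry, slack, or demand that is $0$ at $p$ is $0$ at each term of each decomposition.}
\end{equation}

Every bistochastic matrix is a convex combination of permutation matrices \citep{Birkhoff,vN}. Apply this to
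\begin{equation}\label{eq:double}
p'=\begin{pmatrix}p&\operatorname{diag}(r_p(i))_{i\in N}\\ \operatorname{diag}(r_p(o))_{o\in O}&p^{\mathsf T}\end{pmatrix}
\end{equation}
and keep the upper left blocks. It follows that every random matching has a decomposition.

\subsection{Stability concepts}

The definitions are those of \citet{AK}, without their qualifiers ``generalized'' and ``weak''.\footnote{We make explicit that blocking and envy concern acceptable pairs only. This is implicit in their verbal definitions. Without it, one agent and one object who are mutually unacceptable would have no stable matching.}

\begin{definition}[\textbf{Individual rationality, waste, envy, and blocking}]
A random matching $p$ is \emph{individually rational} if it vanishes on all pairs that are not acceptable. An acceptable pair $(i,o)\in N\times O$ with $\delta_p(i,o)>0$
\begin{itemize}
\item shows \emph{waste} if $r_p(o)>0$;
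\item shows \emph{ex-ante envy} if $p(j,o)>0$ for some agent $j\prec_o i$;
\item \emph{blocks} $p$ if $\delta_p(o,i)>0$.\footnote{This is the blocking notion of \citet{AF}, called ordinal blocking by \citet{CRS}.}
\end{itemize}
If no pair shows waste, then $p$ is \emph{non-wasteful}. A deterministic matching is \emph{stable} if it is individually rational and no pair blocks it.
\end{definition}

The \textbf{\emph{load}} of a pair is
\[
L_p(i,o)=\delta_p(i,o)+p(i,o)+\delta_p(o,i).
\]
By (\ref{eq:demand}), the condition $L_p(i,o)\le1$ is the usual stability inequality
\[
p(i,o)+\sum_{x\succsim_i o,\,x\ne o}p(i,x)+\sum_{j\succsim_o i,\,j\ne i}p(j,o)\ge1.
\]

\begin{definition}[\textbf{The five stability concepts}]\label{def:five}
A random matching $p$ is
\begin{itemize}
\item \emph{ex-ante stable} if it is individually rational and no pair blocks it;
\item \emph{robust ex-post stable} if it is non-wasteful and every decomposition has only stable terms;
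\item \emph{ex-post stable} if it is non-wasteful and some decomposition has only stable terms;
\item \emph{fractionally stable} if it is individually rational and non-wasteful, and every acceptable pair has load at most $1$;
\item \emph{claimwise stable} if it is individually rational and non-wasteful, and admits no \emph{claim}, that is, no acceptable pair $(i,o)$ and agent $j\prec_o i$ with
\begin{equation}\label{eq:claim}
\delta_p(i,o)+p(i,o)+p(j,o)+r_p(o)>1.
\end{equation}
\end{itemize}
\end{definition}

For a bistochastic matrix in a complete instance, individual rationality and non-wastefulness are automatic, and by (\ref{eq:zero}) all terms of a decomposition are perfect matchings. So Definition~\ref{def:five} includes the definitions for the two restricted models of Aziz and Klaus.

Let $\beta(p)$ be the largest load of a pair that blocks $p$, and let $\beta(p)=0$ if there is none. A blocking pair has positive load. An acceptable pair that does not block has load at most $1$, because one demand is zero and $\delta_p(v,w)+p(v,w)\le1$ always. Thus, for individually rational~$p$,
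\begin{equation}\label{eq:beta}
\begin{aligned}
p\text{ is ex-ante stable}&\iff\beta(p)=0,\\
p\text{ is fractionally stable}&\iff\beta(p)\le1\text{ and $p$ is non-wasteful.}
\end{aligned}
\end{equation}
For deterministic matchings, ex-ante stability is stability by definition.

\subsection{Relations between the concepts}

\begin{theorem}[Aziz and Klaus]\label{thm:hierarchy}\leavevmode
\begin{enumerate}
\item[(a)] In every instance, the stability concepts satisfy
\[
\text{ex-ante}\Rightarrow\text{robust ex-post}\Rightarrow\text{ex-post}\Rightarrow\text{fractional}\Rightarrow\text{claimwise}.
\]
Ex-ante stability is equivalent to individual rationality, non-wastefulness, and no ex-ante envy. For deterministic matchings the five concepts coincide.
\item[(b)] In strict instances, fractional stability implies ex-post stability.
\item[(c)] The converse of each of the four implications fails for some bistochastic matrix in a complete instance. Except for the third implication, the instance can be taken strict.
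\end{enumerate}
\end{theorem}

Propositions~\ref{prop:chain}, \ref{prop:strict}, and \ref{prop:examples} give the three parts in turn.

\begin{proposition}\label{prop:chain}
Part (a) of Theorem~\ref{thm:hierarchy} holds.
\end{proposition}
\begin{proof}[\textbf{Proof}]
Since $\delta_p(o,i)=r_p(o)+\sum_{j\prec_o i}p(j,o)$, a pair blocks exactly when it shows waste or ex-ante envy. This gives the characterization of ex-ante stability.

In particular, an ex-ante stable matching is non-wasteful, and by (\ref{eq:zero}) all terms of its decompositions are stable. This is the first implication. The second holds because a decomposition exists. The third holds because individual rationality and the affine inequalities $L_p(i,o)\le1$ pass from stable terms to their average. The fourth holds because the left side of (\ref{eq:claim}) is at most $L_p(i,o)$.

Finally, envy at a deterministic matching gives $\delta_p(i,o)=p(j,o)=1$ and hence a claim. So a deterministic claimwise stable matching is ex-ante stable.
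\end{proof}

\begin{proposition}\label{prop:strict}
In a strict instance, let $p$ be individually rational with $L_p(i,o)\le1$ for all acceptable pairs. Then $p$ is non-wasteful and ex-post stable.
\end{proposition}
\begin{proof}[\textbf{Proof}]
We drop the subscript $p$. For each participant $v$, the intervals $[\delta(v,w),\,\delta(v,w)+p(v,w))$, listed from the worst $w$ to the best, partition $[r(v),1)$ from left to right. Integrating $2t-1$ over this partition gives
\[
r(v)(1-r(v))=\sum_w p(v,w)\bigl(2\delta(v,w)+p(v,w)-1\bigr).
\]
Summing over all participants,
\[
\sum_v r(v)(1-r(v))=2\sum_{(i,o)}p(i,o)\bigl(L(i,o)-1\bigr).
\]
All summands on the left are nonnegative and all on the right are nonpositive. So every slack is $0$ or $1$, and $L(i,o)=1$ whenever $p(i,o)>0$. If $(i,o)$ is acceptable and $r(o)>0$, then $\delta(o,i)=1$, which forces $\delta(i,o)=0$. Thus $p$ is non-wasteful. Moreover, for every pair,
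\[
J(i,o):=\bigl[\delta(i,o),\ \delta(i,o)+p(i,o)\bigr)=\bigl[1-\delta(o,i)-p(i,o),\ 1-\delta(o,i)\bigr),
\]
both intervals being empty if $p(i,o)=0$.

For $t\in[0,1)$, let $q_t$ consist of the pairs with $t\in J(i,o)$. The first expression for $J$ shows that no agent is in two such pairs, and the second shows the same for objects. So $q_t$ is an individually rational deterministic matching. At $q_t$, agent $i$ has a partner at least as good as $o$ if $t\ge\delta(i,o)$, and object $o$ has a partner at least as good as $i$ if $t<1-\delta(o,i)$. For an acceptable pair one of these holds, since $\delta(i,o)\le1-\delta(o,i)$. Hence $q_t$ is stable. As $t\mapsto q_t$ is a step function, $p=\int_0^1q_t\,dt$ is a decomposition.
\end{proof}

\paragraph{Cyclic instances:} Let $N$ and $O$ be copies of $\mathbb Z_4$, with all pairs acceptable. The \emph{type} of $(i,o)$ is $o-i\in\mathbb Z_4$, so each participant has one possible partner of each type. A cyclic instance is given by two rankings of the types, one shared by the agents and one by the objects. Let $M_k$ be the perfect matching formed by the pairs of type $k$, and let $U=\frac14(M_0+M_1+M_2+M_3)$.

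\begin{proposition}\label{prop:examples}
The four counterexamples required by Theorem~\ref{thm:hierarchy}(c) exist among cyclic instances.\footnote{Parts 1 and 2 are four-agent versions of Example~2 of \citet{RRV}, as used by Aziz and Klaus. They attribute their own, different example for Part 3 to Battal Do\u{g}an.}
\end{proposition}
\begin{proof}[\textbf{Proof}]
\textbf{Part 1: robust ex-post but not ex-ante.} Agents rank $0\succ1\succ2\succ3$ and objects rank $3\succ2\succ1\succ0$. The rankings are opposite, so every $M_k$ is stable. The support of $\frac12(M_0+M_3)$ is an $8$-cycle, whose only perfect matchings are $M_0$ and $M_3$. So $\frac12(M_0+M_3)$ is robust ex-post stable. But pairs of type $1$ block it.\medskip

\noindent\textbf{Part 2: ex-post but not robust ex-post.} In the same instance, $U$ is ex-post stable. Let $\sigma$ exchange $0$ and $1$ and fix $2$ and $3$. Then $U$ is also the average of the four matchings $i\mapsto\sigma(i)+c$, $c\in\mathbb Z_4$, and the pair $(1,2)$ blocks the one with $c=0$.\medskip

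\noindent\textbf{Part 3: fractional but not ex-post.} Both sides rank $0\sim1\sim2\succ3$. Let $p=\frac15(M_0+M_1+M_2+2M_3)$. Pairs of type $3$ have load $\frac25$ and all others have load $1$, so $p$ is fractionally stable. A deterministic matching with two pairs $(i,o)$ and $(j,x)$ of type $3$ is blocked by $(i,x)$. So an average of stable matchings has total weight at most $1$ on type $3$, whereas $p$ has $\frac85$.\medskip

\noindent\textbf{Part 4: claimwise but not fractional.} Agents rank $0\succ1\succ2\succ3$ and objects rank $3\succ1\succ2\succ0$. The pairs that block $U$ have type $1$, with both demands $\frac12$, or type $2$, with both demands $\frac14$. Type $1$ has load $\frac54$, so $U$ is not fractionally stable. A claim can occur only at a pair with load above $1$. Hence, by (\ref{eq:claim}),
\begin{equation}\label{eq:quarter}
\begin{gathered}
\text{in a bistochastic matrix with entries at most $\tfrac14$,}\\
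\text{a claim needs a blocking pair whose agent has demand above $\tfrac12$.}
\end{gathered}
\end{equation}
There is no such pair, so $U$ is claimwise stable.
\end{proof}

\section{Associated random matchings: removing unacceptability and imbalance}\label{sec:transform}

We describe the transformation of Aziz and Klaus in a way that treats both sides alike. Give each participant $v$ a \textbf{\emph{twin}} $\bar v$ on the opposite side. The twin of an agent is their ``null object'', and the twin of an object is their ``dummy agent''.

\begin{definition}[\textbf{Associated instance}]
The complete instance $I'$ has agents $N\cup\bar O$ and objects $O\cup\bar N$. For $v\in N\cup O$, the rankings of $v$ and $\bar v$ consist of the following blocks, in strictly decreasing order:
\[
\begin{array}{rl}
v:&\text{originals acceptable to $v$};\quad \bar v;\quad\text{other twins};\quad\text{originals unacceptable to $v$},\\[2pt]
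\bar v:&v;\quad\text{other originals};\quad\text{twins}.
\end{array}
\]
Participant $v$ compares originals as in $I$, and $\bar v$ compares $\bar w$ with $\bar x$ as $v$ compares $w$ with $x$. The two ``other'' blocks are ordered by index, which will play no role.
\end{definition}

\begin{definition}[\textbf{Gluing and the associated random matching}]
If $p$ and $q$ are random matchings for $I$ with the same slacks $r$, define $P=p\oplus q$ by
\[
P(v,w)=p(v,w),\qquad P(\bar v,\bar w)=q(v,w),\qquad P(v,\bar v)=r(v),
\]
with all other entries $0$. This is a bistochastic matrix for $I'$. The \emph{associated random matching} of $p$ is $p'=p\oplus p$, the matrix in (\ref{eq:double}).
\end{definition}

\begin{theorem}[Aziz and Klaus]\label{thm:transform}
Let $p$ be a random matching for any instance.\footnote{Aziz and Klaus say that $p'$ ``respects'' non-wastefulness or individual rationality when $p$ has that property.}
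\begin{enumerate}
\item[(a)] $p$ is ex-ante stable if and only if $p'$ is. For each of robust ex-post, ex-post, and fractional stability, $p$ has the property if and only if $p'$ has it and $p$ is non-wasteful.
\item[(b)] If $p'$ is claimwise stable and $p$ is individually rational and non-wasteful, then $p$ is claimwise stable.
\item[(c)] The converse of (b) fails in general. Also, none of the four implications in Theorem~\ref{thm:hierarchy}(a) can be reversed for the matrices $p'$, even when $p$ is individually rational and non-wasteful.
\end{enumerate}
\end{theorem}

\begin{figure}[htb]
\begin{framed}
\[
\begin{array}{ccc}
p\text{ ex-ante stable}&\Longleftrightarrow&p'\text{ ex-ante stable}\\
\Downarrow&&\Downarrow\\
p\text{ robust ex-post stable}&\Longleftrightarrow&p'\text{ robust ex-post stable, NW}\\
\Downarrow&&\Downarrow\\
p\text{ ex-post stable}&\Longleftrightarrow&p'\text{ ex-post stable, NW}\\
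\Downarrow&&\Downarrow\\
p\text{ fractionally stable}&\Longleftrightarrow&p'\text{ fractionally stable, NW}\\
\Downarrow&&\Downarrow\\
p\text{ claimwise stable}&\Longleftarrow&p'\text{ claimwise stable, NW, IR}
\end{array}
\]
\caption{The taxonomy given by Theorems~\ref{thm:hierarchy} and \ref{thm:transform}. NW and IR mean that $p$ is non-wasteful and individually rational, respectively. When ties are allowed, no one-way arrow can be reversed.}\label{fig}
\end{framed}
\end{figure}

\begin{lemma}\label{lem:mirror}
Let $p$ and $q$ have the same slacks $r$, and let $P=p\oplus q$.
\begin{enumerate}
\item[(i)] If $p$ is not individually rational, then $\beta(P)>1$.
\item[(ii)] If $p$ and $q$ are individually rational, then every pair that blocks $P$ either blocks $p$ or is the mirror image $\{\bar v,\bar w\}$ of a pair $\{v,w\}$ that blocks $q$. Moreover,
\[
\beta(p)\le\beta(P)\le\max\{\beta(p),\beta(q)\}.
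\]
\end{enumerate}
In particular, $\beta(p')=\beta(p)$ for every individually rational $p$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
For originals $v$ and $w$ on opposite sides, the rankings of $v$ and $\bar v$ give
\begin{align}
\delta_P(v,\bar v)&=\sum_{x\prec_v\emptyset}p(v,x),\label{eq:twin}\\
\delta_P(v,w)&=\delta_p(v,w)\quad\text{if $w$ is acceptable to $v$},\label{eq:orig}\\
\delta_P(\bar v,\bar w)&=\sum_{x\prec_v w}q(v,x)\le\delta_q(v,w).\label{eq:mirror}
\end{align}

(i) By (\ref{eq:twin}), $\delta_P(v,\bar v)>0$ for some $v$. Since $\bar v$ ranks $v$ alone at the top, $\delta_P(\bar v,v)+P(v,\bar v)=1$. So $\{v,\bar v\}$ has load above $1$, and therefore blocks.

(ii) Now $\delta_P(v,\bar v)=0$ for each original $v$. So $v$ can have positive demand only for partners ranked above $\bar v$, that is, for originals acceptable to $v$. Hence a blocking pair that contains an original consists of two mutually acceptable originals. By (\ref{eq:orig}), such a pair blocks $P$ exactly when it blocks $p$, and with the same load.

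Any other blocking pair has the form $\{\bar v,\bar w\}$. By (\ref{eq:mirror}), $q(v,x)>0$ for some $x\prec_v w$. As $q$ is individually rational, $x$ is acceptable to $v$, and hence so is $w$. Symmetrically, $v$ is acceptable to $w$. By (\ref{eq:mirror}) again, $\{v,w\}$ blocks $q$ with at least the same load.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:transform}}]
\textbf{Part (a):} By Proposition~\ref{prop:chain}, each of the four properties of $p$ implies that $p$ is individually rational. So does each of the four properties of $p'$, since it gives $\beta(p')\le1$ and Lemma~\ref{lem:mirror}(i) applies. We may therefore assume that $p$, and hence every term of its decompositions, is individually rational.

Then $\beta(p')=\beta(p)$, and (\ref{eq:beta}) settles ex-ante and fractional stability. For the two ex-post concepts we move decompositions in both directions.

\emph{From $p$ to $p'$.} The map $p\mapsto p'$ is affine, so a decomposition $p=\sum_k\lambda_kq_k$ gives a decomposition $p'=\sum_k\lambda_kq_k'$. By the lemma, $q_k'$ is stable exactly when $q_k$ is. Hence ex-post stability of $p$ passes to $p'$. Likewise, an unstable term for $p$ yields an unstable term for $p'$.

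\emph{From $p'$ to $p$.} Let $p'=\sum_k\lambda_kQ_k$ be a decomposition. By (\ref{eq:zero}), $Q_k$ is a perfect matching that joins originals to twins only through pairs $\{v,\bar v\}$. So $Q_k=q_k\oplus s_k$, where $q_k$ and $s_k$ are deterministic with common slacks $Q_k(v,\bar v)$. Comparing blocks gives
\[
p=\sum_k\lambda_kq_k=\sum_k\lambda_ks_k .
\]
If $Q_k$ is stable, then so is $q_k$, by the lower bound in the lemma. Hence ex-post stability of $p'$ passes to $p$ when $p$ is non-wasteful. If $Q_k$ is unstable, then so is $q_k$ or $s_k$, by the upper bound.

Thus $p$ has a decomposition with an unstable term exactly when $p'$ has one, which settles robust ex-post stability as well.\medskip

\noindent\textbf{Part (b):} Suppose that $i,o,j$ give a claim (\ref{eq:claim}) at $p$. Since $p(i,o)+p(j,o)+r_p(o)\le1$, we have $\delta_p(i,o)>0$, and non-wastefulness gives $r_p(o)=0$. By (\ref{eq:orig}), the same $i,o,j$ give a claim at $p'$, a contradiction.\medskip

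\noindent\textbf{Part (c):} Take the cyclic instance in which agents rank $0\succ1\succ2\succ3$ and objects rank $1\succ2\succ3\succ0$. Only types $1$ and $2$ block $U$, and the agents' demands there are $\frac12$ and $\frac14$. So $U$ is claimwise stable by (\ref{eq:quarter}). Let $(i,o)$ have type $1$ and $(i,x)$ have type $3$. In $I'$, object $\bar\imath$ ranks agent $\bar o$ above agent $\bar x$, and (\ref{eq:mirror}) gives
\[
\delta_{U'}(\bar o,\bar\imath)+U'(\bar o,\bar\imath)+U'(\bar x,\bar\imath)=\tfrac34+\tfrac14+\tfrac14>1.
\]
So $U'$ is not claimwise stable, and the converse of (b) fails.

The four matrices of Proposition~\ref{prop:examples} are individually rational and non-wasteful. By (a), the first three remain counterexamples after the transformation, and in the fourth instance $U'$ is not fractionally stable. In that instance, Lemma~\ref{lem:mirror}(ii), (\ref{eq:orig}), and (\ref{eq:mirror}) show that all demands at pairs blocking $U'$ are at most $\frac12$. So $U'$ is claimwise stable by (\ref{eq:quarter}).
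\end{proof}

\begin{remark}[\textbf{Why the two halves may differ}]\label{rem:terms}
The terms of a decomposition of $p'$ need not be associated matchings. If $p=\frac12(q+s)$ for distinct perfect matchings $q$ and $s$, then $p'=\frac12(q\oplus s)+\frac12(s\oplus q)$. The proofs of Propositions~26 and~27 of \citet{AK} apply to all terms an equivalence that was established for matchings of the form $q\oplus q$. The two bounds in Lemma~\ref{lem:mirror}(ii) cover the general case.\hfill$\diamond$
\end{remark}

\section{Conclusion}

In terms of demands and loads, the hierarchy of Aziz and Klaus follows from nonnegativity and averaging. Their transformation adds a mirror image of the instance. The pairs formed by a participant and its twin detect failures of individual rationality. If there are none, every new blocking pair mirrors an old one and carries no more load. Claimwise stability is the exception because it distinguishes agents from objects, whose roles the mirror image exchanges.

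\end{document}
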